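# A Square-Root Barrier for Spectral Clustering of Mixtures of Ranking Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral initialization for mixtures of Plackett-Luce (PL) models turns each ranking into a vector of pairwise comparisons and clusters these vectors. Nguyen and Zhang (2023) prove that $n^{o(1)}$ informative items out of $n$ suffice when the utilities are random, and they propose the same method for general random utility models (RUMs). We determine what this approach can achieve with arbitrary utilities and an arbitrary embedding. The pairwise embedding can be no better than guessing on two PL models that disagree on about $n/5$ disjoint pairs. For *every* embedding, in any dimension, classical spectral clustering and kernel k-means fail with unlimited data on some mixture of three RUMs that disagree on $\Omega(\sqrt n)$ disjoint pairs. Two of the components can be PL models if the separation is lowered to $\Omega(n^{1/4})$. The square root is optimal: an explicit multiscale embedding succeeds on every mixture of RUMs with separation $\omega(\sqrt n\log^2 n)$.

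## 1 Introduction

A random utility model draws independent, almost surely distinct utilities $U_1,\dots,U_n$ and ranks the items in decreasing order. The PL model is the case where $U_i$ equals $\theta_i$ plus standard Gumbel noise. Equivalently, item $i$ arrives at an exponential time whose rate is the weight $e^{\theta_i}$, and the items are ranked by arrival.

A common way to learn a mixture of such models is to map the rankings to vectors, cluster the vectors and fit one model per cluster. The clustering step is attractive because it needs no knowledge of the noise distributions. We ask how different the components must be for it to work.

**Problem Descriptions.** We observe $m$ independent rankings from a uniform mixture of $K$ RUMs. The *error* of a clustering is the fraction of mislabeled rankings under the best relabeling of the clusters.

Let $\pi(i)$ be the position of item $i$, and write $P_{ij}=P(\pi(i)<\pi(j))$. Two models $P,Q$ are **$L$-separated** if $|P_{ij}-Q_{ij}|\ge 1/4$ for at least $L$ disjoint pairs $\{i,j\}$. A mixture is $L$-separated if every two components are. Comparisons on disjoint pairs are independent, so by Hoeffding's inequality a single ranking distinguishes $P$ from $Q$ with error at most $e^{-L/32}$.

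An *embedding* is any nonconstant map $\phi$ from rankings to a Euclidean space. Every nonconstant positive semidefinite kernel on rankings gives one. Define
$$
\mu_P=\mathbb E_P\,\phi(\pi),\qquad \sigma^2(\phi)=\sup_{P\text{ a RUM}}\|\mathrm{Cov}_P\,\phi(\pi)\|_{op}.
$$
The worst-case signal-to-noise ratio is
$$
\mathrm{SNR}_L(\phi)=\inf\left\{\frac{\|\mu_P-\mu_Q\|^2}{\sigma^2(\phi)}:\ P,Q\text{ are $L$-separated RUMs}\right\}.
$$

**Prior Works.** Shah and Song (2018) applied spectral clustering to the *pairwise embedding* $(\mathbf 1[\pi(i)<\pi(j)])_{i<j}$. They showed that its sub-gaussian norm is $O(\sqrt n)$ under every RUM. Nguyen and Zhang (2023) combined this with the analysis of Zhang and Zhou (2022) to initialize an EM algorithm. In their generative model, a few items have independent Gaussian utilities in each component and the others have utility zero. Their guarantee needs only $\exp(C\sqrt{\log n})$ informative items. These results give sufficient conditions for one embedding. Jiao and Vert (2015) and Mania et al. (2018) study richer kernels on rankings.

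Nadler and Galun (2006) showed that graph-based spectral clustering can fail when clusters have different scales. Our third component exploits a similar weakness. Lower bounds against all embeddings are known for linear classification (Ben-David, Eiron and Simon 2002). For permutations, Andoni and Krauthgamer (2010) used Fourier analysis to prove nearly logarithmic distortion bounds for the Ulam metric. Liu and Moitra (2018) and Mao and Wu (2022) bound what local statistics reveal about ranking mixtures with many components. We know of no earlier lower bound for clustering ranking mixtures that covers every embedding.

**Our Contributions.** We show that

- the pairwise embedding needs separation $\Omega(n)$, already for two PL components;
- every embedding needs separation $\Omega(\sqrt n)$ on RUMs, and leaves some $\Omega(n^{1/4})$-separated pair of PL models below its noise level $\sigma(\phi)$;
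- a multiscale embedding attains the optimal ratio $\mathrm{SNR}_L=\tilde\Theta(L^2/n)$ for $n^{1/3}\le L\le n/160$, and needs only $n\log n$ rankings.

## 2 The Multiscale Spectral Clustering Algorithm

Section 2.1 describes the algorithms that our lower bounds cover. Section 2.2 describes the embedding that matches them.

### 2.1 Spectral Clustering with a General Embedding

> **Algorithm 1: Spectral Clustering**
>
> **Input:** Rankings $\pi_1,\dots,\pi_m$, number of components $K$, embedding $\phi$, dimension $r$.
> **Output:** $K$ clusters.
>
> 1. Form the matrix $X$ with rows $X_l=\phi(\pi_l)$.
> 2. Project the rows onto the leading $r$ right singular vectors of $X$.
> 3. Return an optimal k-means partition of the projected rows into $K$ clusters.

**Remarks.** Classical spectral clustering takes $r=K$. Kernel k-means takes $r$ so large that nothing is discarded. Nguyen and Zhang use the pairwise embedding and select $r\le K$ from the singular values.

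### 2.2 The Multiscale Embedding

Let $\psi$ be the odd function equal to $z/2$ on $[0,1]$, to $1-z/2$ on $[1,2]$ and to $0$ on $[2,\infty)$. Put $J=\lceil\log_2 n\rceil+1$. For $i<j$ and $s\in\{1,2,4,\dots,2^{J-1}\}$, define
$$
\phi^{\rm ms}_{s,i,j}(\pi)=\frac1{\sqrt s}\,\psi\!\left(\frac{\pi(j)-\pi(i)}{s}\right).
$$

**Intuition behind the Embedding.** Moving one item across a ranking flips up to $n-1$ pairwise coordinates. One unstable item can therefore hide a linear number of consistent swaps between neighbors. The factor $s^{-1/2}$ gives each scale the same share of this noise. The idea of discounting a pair by its distance in the ranking comes from the $\ell_1$ embedding of the Ulam metric by Charikar and Krauthgamer (2006).

## 3 Theoretical Analysis

Sections 3.1 and 3.2 give the lower bounds, and Section 3.3 gives the upper bound. The letters $c,C$ denote positive absolute constants that may change between occurrences. *Eventually* means almost surely for all sufficiently large $m$. The proofs are in the appendices.

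### 3.1 The Pairwise Embedding

**Theorem 1.** *Let $L$ be even with $2\le L\le n/5$, and let $\varepsilon>0$. There is an $L$-separated mixture of two PL models, with zero utilities outside the first $2L$ items, on which Algorithm 1 with the pairwise embedding eventually has error at least $1/2-\varepsilon$ for both $r=1$ and $r=2$.*

This covers every dimension that the adaptive rule can select. The guarantee of Nguyen and Zhang therefore does not extend to arbitrary utilities on the informative items.

### 3.2 Arbitrary Embeddings

Fix $\rho$ to be either the standard Gumbel density or the standard normal density. A *pinned model* is a RUM in which some items have distinct constant utilities and the others have independent utilities with density $\rho$. As in the model of Nguyen and Zhang, informative items sit among interchangeable ones.

**Theorem 2.** *For all large $n$ and every embedding $\phi$:*

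1. *$\mathrm{SNR}_L(\phi)\le CL^2/n$ whenever $n^{1/3}\le L\le n/160$.*
2. *There is a $c\sqrt n$-separated mixture of three pinned models on which Algorithm 1 eventually has error at least $c$ for every $r\ge3$.*

The proof finds two components with nearly equal mean embeddings. It adds a third that is noisy enough for k-means to gain by merging the first two and splitting a cluster.

The square root has a simple source. If $L$ random items are pinned, interactions among them contribute $O(\sigma^2L^2/n)$ to the squared distance between the means. Single items contribute little, because a ranking does not change when all utilities shift together.

A polynomial barrier remains when the two close components must be PL models.

**Theorem 3.** *For all large $n$ and every embedding $\phi$:*

1. *If $C\le L\le n^{1/4}$, there are $L$-separated PL models $P,Q$ with*
$$\|\mu_P-\mu_Q\|^2\le C\sigma^2(\phi)\,L/n^{1/4}.$$
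2. *There is a $cn^{1/4}$-separated mixture of two PL models and one further RUM on which Algorithm 1 eventually has error at least $c$ for every $r\ge3$.*

**Scope of the Lower Bounds.** The obstacle is that the embedding is fixed in advance. If one keeps only the pairwise coordinates that witness the separation, the covariance has norm at most $3/4$ and the squared mean distances are at least $L/16$. Fact (F5) below then gives error $O(1/L)$ on the same mixtures.

The second parts of Theorems 2 and 3 do not cover $r<K$. For the adaptive rule they show only that the known guarantee cannot apply, since it requires the mean distances to exceed the noise level. The third component in Theorem 3 need not be a PL model.

### 3.3 The Multiscale Embedding

**Theorem 4.** *For $n\ge2$ and $1\le L\le n/2$,*
$$
\mathrm{SNR}_L(\phi^{\rm ms})\ge \frac{cL^2}{n\log^4 n}.
$$
*On any $L$-separated mixture of $K$ RUMs with $m\ge n\log n$, Algorithm 1 with $\phi^{\rm ms}$ and $r=K$ has error at most $CK^2n\log^4 n/L^2$, with probability at least $1-n^{-10}-Ke^{-m/(8K)}$.*

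Nothing is assumed about the noise distributions or the range of the utilities. For three components, Theorems 2 and 4 locate the separation needed by the best embedding between orders $\sqrt n$ and $\sqrt n\log^2 n$.

## 4 Conclusion

Changing the embedding lowers the worst-case separation for spectral clustering of RUMs from order $n$ to roughly $\sqrt n$, and no fixed embedding does better. We have not closed the logarithmic gap. For pairs of PL models measured against $\sigma(\phi)$, our bounds leave the exponent between $1/4$ and $1/2$. We also leave open the best embedding when all components are known to be PL models.

## A Preliminaries

### A.1 Useful Inequalities

For a random vector $f$, write $\mathrm{Var}f=\mathbb E\|f-\mathbb Ef\|^2$.

**(F1)** (Efron and Stein 1981.) Let $f=\sum_Sf_S$ be the Hoeffding decomposition of a function of independent variables $U_1,\dots,U_n$. Let $f^{(i)}$ be $f$ with $U_i$ redrawn, and let $F_i$ be any function not depending on $U_i$. Then
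$$
\sum_i\mathrm{Var}\,\mathbb E[f\mid U_i]\le \mathrm{Var}f\le\sum_S|S|\,\mathbb E\|f_S\|^2=\frac12\sum_i\mathbb E\|f-f^{(i)}\|^2\le\sum_i\mathbb E\|f-F_i\|^2 .
$$

**(F2)** (Witsenhausen 1975.) Let $(U_j,Y_j)$ be independent pairs with $\mathrm{Var}\,\mathbb E[g(U_j)\mid Y_j]\le p\,\mathrm{Var}\,g(U_j)$ for all $j$ and all square-integrable $g$. Then $\mathrm{Var}\,\mathbb E[f(U)\mid Y]\le p\,\mathrm{Var}f(U)$ for all square-integrable $f$.

**(F3)** (Burkholder 1988.) Real martingale differences satisfy $\mathbb E(\sum d_i)^4\le81\,\mathbb E(\sum d_i^2)^2$.

**(F4)** (Tropp 2012.) Let $A_l$ be independent positive semidefinite $N\times N$ matrices with $\|A_l\|_{op}\le R$ and $\|\sum\mathbb EA_l\|_{op}\le\nu$. Then $\Pr(\|\sum A_l\|_{op}\ge8\nu)\le Ne^{-6\nu/R}$.

**(F5)** (Zhang and Zhou 2022, Proposition 3.1.) Let $E$ be $X$ minus the matrix of component means, and let $\Delta$ be the smallest distance between means. Suppose every class has at least $m/(2K)$ points. If $m\Delta^2\ge512K^2\|E\|_{op}^2$, then Algorithm 1 with $r=K$ has error at most $128K\|E\|_{op}^2/(m\Delta^2)$. Consequently the error is at most $512K^2\|E\|_{op}^2/(m\Delta^2)$ whether or not that inequality holds.

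### A.2 Mixtures with a Noisy Component

Let $\mathcal C$ be either the class of all RUMs or the class of pinned models. Put $\sigma^2=\sup_{P\in\mathcal C}\|\mathrm{Cov}_P\,\phi\|_{op}$. Both classes are closed under conditioning on some of the utilities.

**Lemma 1.** *(i) If $\pi$ and $\pi'$ agree after deleting one item, then $\|\phi(\pi)-\phi(\pi')\|\le2\sigma$. In particular $\sigma>0$.*

*(ii) For $P\in\mathcal C$ and a unit vector $v$, $\mathbb E_P\langle v,\phi-\mu_P\rangle^4\le486\sigma^4$.*

*Proof.* (i) Pin all the other items in their common order. Place those between the two positions of the moving item near the median of $\rho$, and send the rest towards $\pm\infty$. The ranking tends in law to the uniform distribution on $\{\pi,\pi'\}$, whose covariance has norm $\|\phi(\pi)-\phi(\pi')\|^2/4$.

(ii) Let $d_i$ be the martingale differences of $\langle v,\phi\rangle$ as the utilities are revealed in order. Part (i) gives $|d_i|\le2\sigma$. Closure under conditioning gives $\mathbb E[\sum_{j>i}d_j^2\mid U_1,\dots,U_i]\le\sigma^2$. As in the usual argument for martingales of bounded mean oscillation,
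$$
\mathbb E\Big(\sum_id_i^2\Big)^2\le(4\sigma^2+2\sigma^2)\sum_i\mathbb Ed_i^2\le6\sigma^4 .
$$
Apply (F3). ∎

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $R,P,Q\in\mathcal C$ satisfy $\|\mathrm{Cov}_R\,\phi\|_{op}\ge\sigma^2/2$ and $\|\mu_P-\mu_Q\|\le c_0\sigma$. On their mixture, Algorithm 1 eventually has error greater than $c_0^2$ for every $r\ge3$.*

*Proof.* Rescale so that $\sigma=1$. Let $G_1,G_2,G_3$ be the classes drawn from $R,P,Q$. Let $\hat\mu_k$ be their sample means and $\Sigma$ the pooled within-class sample covariance. There are finitely many rankings, so the following statements eventually hold:

- $|G_k|\ge0.3m$ for each $k$, and $\|\hat\mu_2-\hat\mu_3\|\le2c_0$;
- $1/7\le\|\Sigma\|_{op}\le2$;
- each class has fourth central moment at most $500$ in every direction.

**The projection retains noise.** We have
$$
X^\top X/m=\sum_k(|G_k|/m)\,\hat\mu_k\hat\mu_k^\top+\Sigma .
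$$
The projection $\Pi_3$ onto the leading three singular vectors maximizes the trace against this matrix. Compare it with the projection onto the span of $\hat\mu_1$, $\hat\mu_2$ and a top eigenvector of $\Sigma$. For small $c_0$ this gives $\mathrm{tr}(\Pi_3\Sigma)\ge1/7-4c_0^2\ge1/8$.

Hence some class $G_*$ has variance at least $1/24$ along some retained unit vector $v$. Hölder's inequality, in the form $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$, gives an absolute $c_1>0$ with
$$
\sum_{l\in G_*}|\langle v,X_l-\hat\mu_*\rangle|\ge c_1m. \tag{1}
$$

**An accurate clustering has accurate centers.** Suppose that an optimal partition $C_1,C_2,C_3$ mislabels at most $c_0^2m$ points. Let $y_k$ be its centroids, let $\nu_k$ be the projected class means, and put $\delta=\max_k\|y_k-\nu_k\|$.

Project the points further onto the span of $v$ and all the $y_k,\nu_k$, and call the results $x_l$. This changes neither the centroids nor which centroid is nearest. Put $e_l=x_l-\nu_k$ for $l\in G_k$. The span has dimension at most seven, so $\sum_l\|e_l\|^2\le14m$. By Cauchy–Schwarz, the norms $\|e_l\|$ of the mislabeled points sum to at most $4c_0m$.

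If $l\in C_k\cap G_j$, then $\|x_l-y_k\|\le\|x_l-y_j\|\le\|e_l\|+\delta$. Since $\sum_{C_k}(x_l-y_k)=0$ and $\sum_{G_k}e_l=0$, it follows that
$$
|C_k\cap G_k|\,\|y_k-\nu_k\|\le4c_0m+c_0^2m\delta .
$$
For small $c_0$ we obtain $\delta\le16c_0$, and so $\|y_2-y_3\|\le34c_0$.

**A cheaper partition.** Merging $C_2$ and $C_3$ raises the cost by at most $(34c_0)^2m$. Afterwards, the cluster containing the correctly labeled part of $G_*$ has a centroid $y$ within $50c_0$ of $\nu_*$. By (1), the sum $S$ of $|\langle v,x_l-y\rangle|$ over this cluster is at least $(c_1-54c_0)m$.

Split this cluster by the sign of $\langle v,x_l-y\rangle$ into parts of sizes $m_+,m_-$. The cost drops by at least $(S/2)^2(1/m_++1/m_-)\ge S^2/m$. If $88c_0<c_1$, this contradicts optimality. ∎

## B The Pairwise Embedding

*Proof of Theorem 1.* For $k\le L$, give items $2k-1$ and $2k$ the utilities $t(2L-2k+2)$ and $t(2L-2k+1)$ in some order. In the first component, item $2k-1$ gets the larger one exactly when $k$ is odd. The second component reverses every pair. The other $N=n-2L\ge3L$ items have utility zero. For large $t$, the mixture is $L$-separated.

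**The limit $t\to\infty$.** In this limit an embedded ranking equals $\bar\mu\pm d+e$, where the sign is the component label. The vector $d$ has alternating entries $\pm1/2$ on the $L$ special pairs and is zero elsewhere. The mean $\bar\mu$ equals $1/2$ on those pairs, so $\bar\mu\perp d$. The centered vector $e$ is independent of the label and is supported on pairs of zero-utility items. The second moment matrix is therefore
$$
M=\bar\mu\bar\mu^\top+dd^\top+\mathrm{Cov}(e),\qquad Md=(L/4)\,d .
$$

Take a nonzero $a\in\mathbb R^N$ with sum zero, and put $v_{ij}=a_i-a_j$ on pairs of zero-utility items. Then $\|v\|^2=N\|a\|^2$. Up to a constant, $\langle v,e\rangle=\sum_ia_iw_i$, where $w$ is a uniform permutation of $0,\dots,N-1$. Its variance is $\|a\|^2N(N+1)/12$. So $M$ has at least $N-1\ge2$ eigenvalues that are at least $(N+1)/12>L/4$.

The leading two eigenvectors are thus orthogonal to $d$, and the projected point is independent of the label. It is also nonconstant. Otherwise the leading eigenvector would be parallel to $\bar\mu$, whereas $\langle\bar\mu,e\rangle$ varies with the number of inversions.

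**Passing to finite $t$ and $m$.** Consider any sequence of samples whose empirical laws of (label, ranking) converge to this limit. Along a subsequence, the projections and the joint laws of (label, ranking, cluster) converge. The optimal cost is continuous, so the limit is an optimal, possibly randomized, 2-means assignment. The projected point is nonconstant, so both clusters have positive mass and their centroids differ.

This assignment cannot split an atom of the projected law. Such an atom would be equidistant from the two centroids and different from both. Transferring a little of its mass and recomputing the centroids would lower the cost.

The cluster is therefore a function of the projected point, and the limiting error is $1/2$. Hence every empirical law in some neighborhood of the limit yields error at least $1/2-\varepsilon$. Take $t$ large and apply the law of large numbers. ∎

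## C Arbitrary Embeddings

Write $f(U)$ for the embedding of the ranking induced by $U$. We first show that moving one item slightly has little effect on the mean. We then give a way to draw two nearby models and apply it twice.

### C.1 The Effect of One Item

**Lemma 3.** *Suppose $\|\mathrm{Cov}_P\,\phi\|_{op}\le\sigma^2$ for all pinned models $P$. Let $U_1,\dots,U_n$ be independent with density $\rho$, and put $g_i(u)=\mathbb E[f\mid U_i=u]$. Then*
$$
\sum_i\int\|g_i'(u)\|^2\rho(u)\,du\le5n\sigma^2 .
$$

*Proof.* For both choices of $\rho$, the score $h=-\rho'/\rho$ has mean zero and variance one. A common shift leaves the ranking unchanged, so
$$
g_i(u)=\int f(0,y)\prod_{j\ne i}\rho(y_j+u)\,dy,
$$
where the zero is in coordinate $i$. Differentiating gives
$$
g_i'(u)=-\sum_{j\ne i}\mathbb E[f\,h(U_j)\mid U_i=u]. \tag{2}
$$

For $B\subseteq[n]$, put $G_B=\mathbb E[f\sum_{j\notin B}h(U_j)\mid U_B]$. Given $U_B$, the ranking follows a pinned model. Cauchy–Schwarz in each direction therefore gives $\|G_B\|^2\le\sigma^2(n-|B|)$. By (F1),
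$$
\sum_{i\in B}\mathrm{Var}\,\mathbb E[G_B\mid U_i]\le\sigma^2(n-|B|).
$$

Average this over a uniformly random $B$. By (2), the average of $\mathbb E[G_B\mid U_i]$ over sets containing $i$ is $-g_i'(U_i)/2$. Convexity of the variance gives $\frac18\sum_i\mathrm{Var}\,g_i'(U_i)\le n\sigma^2/2$.

Finally, integration by parts gives $\|\mathbb Eg_i'(U_i)\|=\|\mathbb E[f\,h(U_i)]\|\le\sigma$. The variances contribute at most $4n\sigma^2$ and the squared means at most $n\sigma^2$. ∎

### C.2 Drawing Two Nearby Models

Let $(U_i,Y_i)$ be independent pairs. Call $Y_i$ the *fine label* of item $i$, and let the *coarse label* $Z_i$ be a function of $Y_i$. Draw $Y'$ as a conditionally independent copy of $Y$ given $Z$.

Each vector of fine labels determines a RUM, namely the conditional law of the ranking given those labels. Let $P$ and $Q$ be the models determined by $Y$ and $Y'$. Define
$$
D_i^{y,y'}=\mathbb E[f\mid U_{-i},Y_i=y]-\mathbb E[f\mid U_{-i},Y_i=y'].
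$$
This function of $U_{-i}$ has norm at most $2\sigma$ by Lemma 1. Applying (F1) to $\mu_P$ conditionally on $Z$ gives
$$
\mathbb E\|\mu_P-\mu_Q\|^2\le\sum_i\mathbb E_{(y,y')\sim(Y_i,Y_i')}\ \mathbb E\big\|\mathbb E[D_i^{y,y'}\mid Y_{-i}]\big\|^2 . \tag{3}
$$

**Lemma 4.** *Let $L\ge9$. Suppose that, with probability at least $0.9$, $Z$ determines $8L$ disjoint pairs for which $P_{ij}\ge3/4$ and $P_{ij}\le1/4$ each have conditional probability at least $1/4$. Then for any fixed model $R$, there is a realization in which $P,Q,R$ are pairwise $L$-separated on these pairs and $\|\mu_P-\mu_Q\|^2$ is at most twice its expectation.*

*Proof.* Given $Z$, the values $P_{ij}$ on disjoint pairs are independent. Each is at distance at least $1/4$ from any prescribed number with probability at least $1/4$. By Chernoff's bound, $P$ fails to be $L$-separated from a fixed model with probability at most $e^{-L/4}$.

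The same holds for $Q$, which is conditionally independent of $P$. With Markov's inequality, the total failure probability is at most $0.1+3e^{-L/4}+1/2<1$. ∎

### C.3 Proof of Theorem 2

Let $\mathcal C$ be the class of pinned models, so that $\sigma\le\sigma(\phi)$. Put $b=8L$ and $q=20b/n\le1$. Divide $[0,1)$ into $b$ equal cells. On this interval $1/5\le\rho\le1$, and its total mass is at least $0.3$.

**The construction.** Draw the $U_i$ independently from $\rho$. Independently with probability $q$, set $Y_i=U_i$, and otherwise leave $Y_i$ blank. If $Y_i\in[0,1)$, let $Z_i$ be its cell. In all other cases let $Z_i=Y_i$. Both $P$ and $Q$ are almost surely pinned models.

The number of items labeled by a cell is binomial with mean at least $6b$. It is at least $3b$ with probability at least $0.9$. Pairing these items within cells in index order leaves at most $b$ over, and so gives at least $b$ pairs. Given $Z$, the value $P_{ij}$ on each pair is uniform on $\{0,1\}$. Thus Lemma 4 applies.

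**The distance between the means.** Only items labeled by a cell contribute to (3). Suppose $u,u'$ lie in a cell $I$. Then $\mathbb ED_i^{u,u'}=g_i(u)-g_i(u')$. The labels satisfy the hypothesis of (F2) with $p=q$, so
$$
\mathbb E\big\|\mathbb E[D_i^{u,u'}\mid Y_{-i}]\big\|^2\le\|g_i(u)-g_i(u')\|^2+4q\sigma^2\le\frac5b\int_I\|g_i'\|^2\rho+4q\sigma^2 .
$$
Each cell label has probability at most $q/b$. Summing over cells and items and using Lemma 3,
$$
\mathbb E\|\mu_P-\mu_Q\|^2\le qn\sigma^2\Big(\frac{25}{b^2}+4q\Big)=\sigma^2\Big(\frac{500}b+\frac{1600\,b^2}n\Big).
$$
For $L\ge n^{1/3}$ this is at most $C\sigma^2L^2/n$. Lemma 4 now proves part 1.

For part 2, choose $R\in\mathcal C$ with $\|\mathrm{Cov}_R\,\phi\|_{op}\ge\sigma^2/2$. Take $L$ to be a sufficiently small multiple of $\sqrt n$, and apply Lemmas 4 and 2. ∎

### C.4 Proof of Theorem 3

A PL model cannot pin an item in the middle of a group of equal weights. It can place strong items near the start of such a group. We use two groups with a random boundary between them.

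Let $\mathcal C$ be the class of all RUMs. Put $q=200L/n$, and let $\lambda$ be a power of two in $[\sqrt n,2\sqrt n)$. For large $n$ we have $2q\lambda\le1$. We describe rankings by arrival times $T_i=-U_i$.

**The construction.** Fix $\tau\in[1,2]$ and treat the items independently.

- With probability $1-e^{-\tau}$, the item is *early*. Its time is a standard exponential variable conditioned to be at most $\tau$.
- Otherwise it is *late*. It receives weight $1$, $\lambda$ or $3\lambda$ with probabilities $1-q$, $q/2$, $q/2$. Draw an exponential variable $W$ with that rate, and set $T_i=\tau+\Theta(W)$. Here $\Theta(w)=-\log\Pr(W>w)$, with the probability averaged over the weight.

Since $\Theta(W)$ is standard exponential, the $T_i$ are independent standard exponentials for every $\tau$. The fine label is "early" or the weight. The coarse label merges $\lambda$ and $3\lambda$ into "strong".

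Given the fine labels, the early items come first in uniform order, and the late items follow in PL order. This is a limit of PL models in which the early items share a weight tending to infinity.

The number of strong items is binomial with mean at least $27L$. For $L\ge C$ it is at least $16L$ with probability at least $0.9$. Pair these items in index order. On each pair, $P_{ij}$ equals $3/4$ and $1/4$ with conditional probability $1/4$ each. Thus Lemma 4 applies.

Let $\xi_1,\xi_3$ have the laws of $\Theta(W)$ at weights $\lambda,3\lambda$. Jensen's inequality gives $\Theta(w)\le(1+2q\lambda)w\le2w$. Both variables therefore satisfy
$$
\mathbb Ee^{\xi}\le2,\qquad\mathbb E\xi^2\le8/\lambda^2 .
$$
Write $D_i=D_i^{\lambda,3\lambda}$. This is the mean of $f$ over $T_i=\tau+\xi_1$ minus its mean over $T_i=\tau+\xi_3$.

**Removing the other weights.** Given the time of a late item, the weights $\lambda$ and $3\lambda$ have probabilities at most $q\lambda$ and $3q\lambda$. For a late item, the operator $g\mapsto\mathbb E[g(T)\mid Y]$ therefore has squared Hilbert–Schmidt norm
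$$
\sum_y\frac{\mathbb E\Pr(Y=y\mid T)^2}{\Pr(Y=y)}\le\sum_y\sup_t\Pr(Y=y\mid T=t)\le1+4q\lambda .
$$
The constants account for a singular value equal to one. So (F2) applies with $p=4q\lambda$, conditionally on which items are late.

Let $\chi_a$ be the indicator $\mathbf 1[T>a]$ standardized to mean zero and variance one, and put $\chi_a^S=\prod_{j\in S}\chi_a(T_j)$. The functions $\chi_\tau^S$ form an orthonormal basis for functions of the set of late items. Inequality (3) becomes
$$
\mathbb E\|\mu_P-\mu_Q\|^2\le qn\big(16q\lambda\sigma^2+M(\tau)\big),\qquad M(\tau)=\frac1n\sum_i\sum_{S\not\ni i}\|\mathbb E[D_i\chi_\tau^S]\|^2 . \tag{4}
$$
We bound $\int_1^2M(\tau)\,d\tau$ by splitting the sum at $|S|=d:=\sqrt\lambda$.

**Large sets.** Let $\zeta$ be the density of $\xi_1$ minus that of $\xi_3$, and put $\omega_\tau(t)=e^t\zeta(t-\tau)$. This function has mean zero under the exponential law and vanishes for $t<\tau$. With $B=S\cup\{i\}$,
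$$
\mathbb E[D_i\chi_\tau^S]=\mathbb E[f_B\,e_{i,\tau}],\qquad e_{i,\tau}=\omega_\tau(T_i)\,\chi_\tau^{B\setminus\{i\}},
$$
where $f_B$ is the Hoeffding component of $f$.

Fix $B$. If $i\ne j$ and $\tau'\le\tau$, then $e_{i,\tau}\perp e_{j,\tau'}$, because $\chi_{\tau'}$ is constant on the support of $\omega_\tau$. By symmetry, orthogonality holds for all $\tau,\tau'$. For equal indices,
$$
\int_1^2|\mathbb E[e_{i,\tau}e_{i,\tau'}]|\,d\tau'\le\|\zeta\|_1\int e^t|\zeta(t-\tau)|\,dt\le8e^2 .
$$
Schur's test gives
$$
\sum_{i\in B}\int_1^2\|\mathbb E[f_Be_{i,\tau}]\|^2d\tau\le8e^2\,\mathbb E\|f_B\|^2 .
$$
By (F1) and Lemma 1, $\sum_{|B|>d}\mathbb E\|f_B\|^2\le2n\sigma^2/d$. Sets with $|S|\ge d$ therefore contribute at most $C\sigma^2/d$ to $\int_1^2M$.

**Smoothness away from the boundary.** Let $\mathcal F_a$ be generated by $\min(T_j,a)$ for $j\ne i$. Let $\tau,x$ be independent and uniform on $[1,2]$. We claim that for $0<\eta\le1/4$,
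$$
\frac1n\sum_i\mathbb E\big\|\mathbb E[D_i\mid\mathcal F_{\tau-x\eta}]\big\|^2\le\frac{C\sigma^2}{(\lambda\eta)^2}. \tag{5}
$$
The inner expectation holds $\tau$ and $x$ fixed.

The pair $(a,x)$ with $a=\tau-x\eta$ has density at most one on $[0,2]\times[1,2]$. So it suffices to fix $a$ and average over $x$. Put $I=(a,a+4\eta)$. Let $\mathcal G_i\supseteq\mathcal F_a$ reveal which items other than $i$ arrive in $I$, together with the times of those that do not. Define
$$
g_i(t)=\mathbb E[f\mid\mathcal G_i,T_i=t],\qquad\mathcal E_i=\int_{a+\eta}^{a+3\eta}\|g_i'(t)\|^2dt .
$$

Condition on the set $B$ of items arriving in $I$ and on all the other times. Then $f$ is a function of the ranking of $B$, with covariance norm at most $\sigma^2$ under every RUM on $B$. The times in $B$ are independent, with a common density between $c/\eta$ and $C/\eta$. The decreasing map that sends them to standard Gumbel variables has slope at most $C/\eta$ in absolute value on the middle half of $I$.

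Lemma 3 therefore gives $\sum_{i\in B}\mathcal E_i\le C|B|\sigma^2/\eta$. Since $\mathcal E_i$ is independent of $T_i$, taking expectations and dividing by $\Pr(T_i\in I)$ gives
$$
\sum_i\mathbb E\,\mathcal E_i\le Cn\sigma^2/\eta .
$$

For any $\xi\ge0$ we have
$$
\int_1^2\|g_i(a+x\eta+\xi)-g_i(a+x\eta)\|^2dx\le\xi^2\Big(\frac{\mathcal E_i}\eta+\frac{4\sigma^2}{\eta^2}\Big).
$$
This follows from Cauchy–Schwarz when $\xi\le\eta$, and from Lemma 1 otherwise. Now $\mathbb E[D_i\mid\mathcal G_i]$ is the mean of $g_i(\tau+\xi_1)-g_i(\tau+\xi_3)$ over $\xi_1,\xi_3$. Jensen's inequality and $\mathbb E\xi^2\le8/\lambda^2$ prove (5).

**Small sets.** For $1/2\le a'\le a$,
$$
\mathbb E[\chi_a\chi_{a'}]=\sqrt{\frac{e^{a'}-1}{e^a-1}}\ge1-3(a-a').
$$
It follows that $\mathbb E(\chi_a^S-\chi_{a'}^S)^2\le6|S|(a-a')$.

Put $\tau_0=\tau$ and $\tau_k=\tau-x2^k/\lambda$ for $1\le k\le k_1$, where $2^{k_1}=\lambda/4$. Write
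$$
\chi_\tau^S=\sum_{k<k_1}\big(\chi_{\tau_k}^S-\chi_{\tau_{k+1}}^S\big)+\chi_{\tau_{k_1}}^S,
$$
and count the last summand as term $k_1$. For fixed $k$, the $k$-th terms for different sets with $|S|<d$ are orthogonal and $\mathcal F_{\tau_k}$-measurable. Their squared norms are at most $24\cdot2^kd/\lambda$.

The root mean square of $\mathbb E[D_i\mid\mathcal F_{\tau_k}]$, taken over $i,\tau,x$ and the times, is at most $C\sigma2^{-k}$. For $k\ge1$ this is (5), and for $k=0$ it follows from $\|D_i\|\le2\sigma$. By the inequalities of Bessel and Minkowski, sets with $|S|<d$ contribute at most
$$
\Big(\sum_{k=0}^{k_1}\sqrt{24\cdot2^kd/\lambda}\cdot C\sigma2^{-k}\Big)^2\le\frac{C\sigma^2d}\lambda .
$$

**Putting things together.** Some $\tau$ has $M(\tau)\le C\sigma^2/\sqrt\lambda$. For this $\tau$, (4) gives
$$
\mathbb E\|\mu_P-\mu_Q\|^2\le C\sigma^2\Big(\frac{L^2}{\sqrt n}+\frac L{n^{1/4}}\Big)\le\frac{C\sigma^2L}{n^{1/4}} .
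$$
Choose a RUM $R$ with $\|\mathrm{Cov}_R\,\phi\|_{op}\ge\sigma^2/2$, and select $P,Q$ by Lemma 4.

Now give the early items a large finite weight. This turns $P$ and $Q$ into PL models. It changes their means arbitrarily little and leaves the comparisons between strong items unchanged. Part 1 follows. For part 2, take $L$ to be a sufficiently small multiple of $n^{1/4}$ and apply Lemma 2. ∎

## D The Multiscale Embedding

### D.1 The Noise Level

**Lemma 5.** $\sigma^2(\phi^{\rm ms})\le6J$.

*Proof.* Fix a scale $s$, and let $F=\sum_{i<j}v_{ij}\phi^{\rm ms}_{s,i,j}$. Let $F_k$ be the same sum over pairs avoiding item $k$, computed after deleting $k$ from the ranking. It does not depend on $U_k$.

The function $\psi$ is bounded by $1/2$ and is $1/2$-Lipschitz. Hence $|F-F_k|\le A_k+B_k$, where
$$
A_k=\frac1{2\sqrt s}\sum_{j:\,0<|\pi(j)-\pi(k)|<2s}|v_{kj}|,\qquad B_k=\frac1{2s^{3/2}}\sum_{\{i,j\}}|v_{ij}| .
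$$
Here $v$ is indexed by unordered pairs, and the second sum runs over pairs at distance at most $2s$ that straddle $k$.

The two sums have at most $4s$ and $2s^2$ terms. Each pair in the second straddles fewer than $2s$ items. Cauchy–Schwarz gives $\sum_kA_k^2\le2\|v\|^2$ and $\sum_kB_k^2\le\|v\|^2$. By (F1), $\mathrm{Var}F\le6\|v\|^2$. Adding standard deviations over the $J$ scales and applying Cauchy–Schwarz proves the lemma. ∎

### D.2 The Inter-center Gap

The gap comes from a rank bound. At scale $s$, independence makes the matrix of expected features close to a matrix of rank about $n/s$. Such a matrix cannot have a large trace without having a large Frobenius norm. Write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 6.** *Fix disjoint pairs $(i_a,j_a)$ for $a\le L$, a RUM $P$ and a scale $s$. Define the $L\times L$ matrix*
$$
(A_s^P)_{ab}=\mathbb E_P\,\psi\big((\pi(j_b)-\pi(i_a))/s\big).
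$$
*If $\varepsilon>0$ and $w=\varepsilon^2s\in[1,n]$, then $A_s^P$ is within $6\varepsilon L$, in nuclear norm, of a matrix of rank at most $2n/w$.*

*Proof.* Let $U'$ be an independent copy of $U$, and put $N(u)=\#\{k:U_k'>u\}$. Define
$$
\tilde A_{ab}=\mathbb E\,\psi\big((N(U_{j_b})-N(U_{i_a}))/s\big).
$$

**Replacing positions by counts.** For one entry, generate $\pi$ from $U_{i_a}$, $U_{j_b}$ and the other coordinates of $U'$. The two numerators then differ by at most three. Hence
$$
|(A_s^P-\tilde A)_{ab}|\le\frac3{2s}\,P\big(|\pi(j_b)-\pi(i_a)|\le2s+2\big).
$$
These probabilities sum to at most $8s$ along a row. Each row of the difference thus has Euclidean norm at most $3\sqrt{2/s}\le3\sqrt2\,\varepsilon$. It follows that $\|A_s^P-\tilde A\|_*\le3\sqrt2\,\varepsilon L$.

**Reducing the rank.** In $L^2(\mathbb R)$, put $\alpha(x)=s^{-1/2}\mathbf 1_{[x,x+s]}$ and $\beta(y)=(\alpha(y+s)-\alpha(y-s))/2$. Then
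$$
\psi((x-y)/s)=\langle\alpha(x),\beta(y)\rangle,\qquad\|\beta(y)\|\le1,\qquad\|\alpha(x)-\alpha(x')\|^2\le2|x-x'|/s .
$$
Let $\alpha_b=\mathbb E[\alpha(N(U_{j_b}))\mid U']$ and $\beta_a=\mathbb E[\beta(N(U_{i_a}))\mid U']$. View these as vectors in the Hilbert space of $L^2(\mathbb R)$-valued functions of $U'$. Since $U_{i_a}$, $U_{j_b}$ and $U'$ are independent, $\tilde A_{ab}=\langle\alpha_b,\beta_a\rangle$.

Group the real numbers $u$ by the value of $\lfloor\mathbb EN(u)/w\rfloor$. There are at most $2n/w$ groups. Choose a representative of each, and let $\hat u$ denote the representative of the group of $u$. Because $N$ is monotone,
$$
\mathbb E|N(u)-N(\hat u)|=|\mathbb EN(u)-\mathbb EN(\hat u)|\le w .
$$
Replacing $U_{j_b}$ by its representative therefore moves $\alpha_b$ by at most $\sqrt{2w/s}=\sqrt2\,\varepsilon$. The new vectors span at most $2n/w$ dimensions.

A matrix with entries $\langle x_b,y_a\rangle$ has nuclear norm at most $(\sum\|x_b\|^2\sum\|y_a\|^2)^{1/2}$. So the replacement changes $\tilde A$ by at most $\sqrt2\,\varepsilon L$. The two errors sum to less than $6\varepsilon L$. ∎

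### D.3 Proof of Theorem 4

Let $P,Q$ be $L$-separated, and orient the pairs so that $P_{i_aj_a}-Q_{i_aj_a}\ge1/4$. Put $H_s=A_s^P-A_s^Q$.

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Then $\psi(z)=\mathrm{clip}(z)-\mathrm{clip}(z/2)$. For integers with $1\le|k|<n$, telescoping gives
$$
\mathrm{sgn}(k)=\sum_{s<2^{J-1}}\psi(k/s)+2\psi(k/2^{J-1}).
$$
Since $\mathbb E_P\,\mathrm{sgn}(\pi(j)-\pi(i))=2P_{ij}-1$, we obtain
$$
\frac L4\le\sum_s|\mathrm{tr}\,H_s| . \tag{6}
$$

Take $\varepsilon=1/(96J)$ and $w=\varepsilon^2s\le n$. We claim that
$$
|\mathrm{tr}\,H_s|\le2\sqrt{n/w}\,\|H_s\|_F+12\varepsilon L . \tag{7}
$$
If $w<1$, this follows from $|\mathrm{tr}\,H_s|\le\sqrt L\,\|H_s\|_F$. Otherwise, Lemma 6 gives a matrix $B$ of rank at most $4n/w$ with $\|H_s-B\|_*\le12\varepsilon L$. Let $\Pi$ project onto its column space. Then
$$
\mathrm{tr}\,H_s=\mathrm{tr}(\Pi H_s)+\mathrm{tr}\big((I-\Pi)(H_s-B)\big),
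$$
which proves (7).

Up to sign, the entries of the matrices $H_s/\sqrt s$ are distinct coordinates of $\mu_P-\mu_Q$. Combining (6) and (7),
$$
\frac L8\le\frac{2\sqrt n}\varepsilon\sum_s\frac{\|H_s\|_F}{\sqrt s}\le\frac{2\sqrt{nJ}}\varepsilon\,\|\mu_P-\mu_Q\| .
$$
Hence $\|\mu_P-\mu_Q\|^2\ge cL^2/(nJ^3)$. Together with Lemma 5, this proves the bound on $\mathrm{SNR}_L$.

It remains to bound the clustering error. Each scale has at most $2sn$ nonzero coordinates, so $\|\phi^{\rm ms}(\pi)\|^2\le nJ/2$. The rows of the noise matrix $E$ are independent and centered. They have squared norm at most $2nJ$ and covariance norm at most $6J$.

By (F4), $\|E\|_{op}^2\le48Jm$ except with probability $n^2Je^{-18m/n}\le n^{-10}$. By Chernoff's bound, every class has at least $m/(2K)$ points except with probability $Ke^{-m/(8K)}$. On these events, (F5) bounds the error by $CK^2nJ^4/L^2$. ∎
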